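\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\wS}{\widehat\Sigma}
\newcommand{\tB}{\widetilde B}
\newcommand{\hB}{\widehat B}

\title{The exact cost of variable selection in multivariate regression\\
with random design and Gaussian errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when consistent variable selection can be guaranteed to predict at least as well as least squares, for all coefficients and all laws of the design. The model has $q$ responses, $p$ predictors of which $d$ are irrelevant, and Gaussian errors with unknown covariance; the loss is the Mahalanobis prediction error. Selection is evaluated at Gaussian designs, with $q\to\infty$, $d/q\to\gamma$, $p+q=o(n)$, strong enough signals, and a mild bound on $p$ and on the conditioning. If $\gamma<1$, there is a consistent selector that dominates least squares in finite samples, at every design and every prediction point, and we find the best possible exponent of its selection error. If $\gamma>1$ there is none, and the infimum of the worst-case risk inflation of consistent selectors is $\sqrt\gamma$. In that case, an estimator that is never worse than least squares can delete, with probability tending to one, at most $(1+\sqrt\gamma-1/\sqrt\gamma+o(1))q$ irrelevant predictors. This constant is sharp, among randomized estimators, when the irrelevant predictors are uncorrelated given the relevant ones.
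\end{abstract}

\noindent{\bf Keywords.} Variable selection; Multivariate linear regression; Random design; Minimaxity; Matrix quadratic loss; Phase transition

\section{Introduction}

Two things are usually asked of a method of variable selection: it should find the relevant predictors, and the reduced model should predict better than the full one. Breiman and Spector \cite{BS} argued that the second benefit is larger when the design is random. Starting from this observation, Mbina Mbina, Nkiet and Nguessan \cite{MNN} proposed a method for regression with several responses and random predictors of unknown law. It ranks the predictors by a leave-one-out criterion and then cuts the ranked list. They studied its consistency in fixed dimension, and its prediction error by simulation. This leaves open whether a consistent method can be \emph{guaranteed} to predict as well as least squares, whatever the coefficients and the law of the design.

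In fixed dimension the answer is negative: Yang \cite{Yang} and Leeb and P\"otscher \cite{LP} showed that consistency makes the worst-case risk, relative to least squares, unbounded. There are thresholding estimators that dominate least squares \cite{ZH,Mar}. They concern an orthogonal design and total squared error, and their thresholds tend to zero when one coefficient grows, so they are not consistent selectors. Moreover, domination in the sample does not imply domination at new points \cite{HL}. Domination at every point amounts to minimaxity under matrix quadratic loss. This property is known for columnwise shrinkage \cite{AKS} and, when the number of responses exceeds that of predictors by at least two, for the Efron--Morris estimator and related Bayes rules \cite{EM,MS}. These results do not address selection. Finally, a large number of responses is known to make criteria such as AIC consistent \cite{YWF}, but this comes with no uniform guarantee on the risk.

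In this paper we answer the question for Gaussian errors and many responses. Let $q$ be the number of responses and $d$ the number of irrelevant predictors. We let $d/q\to\gamma$, and assume that the sample size is large compared with the dimensions, that the nonzero coefficients are not too small, and that the number of predictors and their conditioning do not grow too fast. Selection probabilities are computed at Gaussian designs, whereas the risk guarantee covers all designs. Consistent selection then costs nothing if $\gamma<1$, even when the relevant predictors far outnumber the responses, and it costs a factor $\sqrt\gamma$ if $\gamma>1$. Below the threshold we obtain the optimal error exponent. Above it we bound the number of predictors that can still be deleted at no cost, and we show that the bound is sharp for conditionally uncorrelated irrelevant predictors.

The threshold has a simple explanation. Deleting a block of predictors saves a variance $q$ in each standardized direction. It is therefore harmful in some direction exactly when the standardized coefficients of the block have a squared singular value above $q$. A squared singular value can be detected only above $\sqrt{qd}$, by the phase transition of spiked random matrices \cite{BBP,BN,JO}. The two levels meet at $d=q$. The main work is to turn this comparison into an exact risk inequality when the block is chosen from the data, and to solve the problem of partial deletion. For the former we use Stein's identity \cite{Stein}, columnwise shrinkage as in \cite{AKS}, and data-dependent weights in the spirit of George \cite{George}.

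Section 2 states the problem and introduces the criterion. The estimators and the main theorems are in Section 3. Section 4 gives numerical values of the limits and discusses their scope. All proofs are collected in Section 5.

\section{Model and criterion for selection}

We first define the risk guarantees and the asymptotic framework. We then introduce the criterion, and reduce the search for lower bounds to a Gaussian matrix model. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the largest singular value of a matrix. A standard Gaussian matrix has independent $N(0,1)$ entries, and $(e_j)$ is the canonical basis.

\subsection{Model and statement of the problem}

We observe $n\ge p$ independent copies $(X^{(i)},Y^{(i)})$ of a pair satisfying
\[
Y=BX+\varepsilon,\qquad X\in\R^p,\quad Y\in\R^q,
\]
where $X$ is centered with invertible covariance $V_1$, and $\varepsilon\sim N(0,\Sigma)$ is independent of $X$. The matrices $B$ and $\Sigma\succ0$ and the law of $X$ are unknown. As in \cite{MNN}, put $I=\{1,\dots,p\}$, $I_0=\{j:Be_j=0\}$ and $I_1=I\setminus I_0$. Let $d=|I_0|$. An estimator $\tB$, possibly randomized, selects the set $\widetilde I_1=\{j:\tB e_j\ne0\}$.

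Let $S=\sum_iX^{(i)}X^{(i)T}$. Let $\hB$ be the least squares estimator, $\hB_K$ the one that uses only the predictors in $K$, and $\wS$ the unbiased residual covariance matrix, with $m=n-p$ degrees of freedom. The risk at a point $x$ and the random-design risk are
\[
\mathcal R_x(\tB)=\E\big[\|\Sigma^{-1/2}(\tB-B)x\|^2\,\big|\,X^{(1)},\dots,X^{(n)}\big],\qquad
\mathcal R(\tB)=\E\|\Sigma^{-1/2}(\tB-B)X\|^2,
\]
where $X$ is independent of the sample. Note that $\mathcal R_x(\hB)=q\,x^TS^{-1}x$. Given $\Lambda\ge1$, we say that $\tB$ is
\begin{itemize}
\item \emph{$\Lambda$-safe} if $\mathcal R_x(\tB)\le\Lambda\mathcal R_x(\hB)$ for all $B$, $\Sigma$, $x$ and all designs with $S$ invertible;
\item \emph{$\Lambda$-competitive} if $\mathcal R(\tB)\le\Lambda\mathcal R(\hB)$ for all $B$, $\Sigma$ and all centered laws of $X$ having a density and finite fourth moments.
\end{itemize}
Both properties are required for all $n,p,q$. A $\Lambda$-safe estimator is $\Lambda$-competitive, and its guarantee survives any change in the law of future predictors. Our constructions have the stronger property, and our lower bounds assume only the weaker one.

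Selection probabilities are evaluated along sequences of models with $X\sim N(0,V_1)$ such that:
\begin{itemize}
\item[(A1)] $q\to\infty$, $d/q\to\gamma\in(0,\infty)$ and $(p+q)/n\to0$;
\item[(A2)] $\log\big(p\,\|V_1\|\,\|V_1^{-1}\|\big)=o(q^{1/6})$;
\item[(A3)] $\min_{j\in I_1} n\|\Sigma^{-1/2}Be_j\|^2/\{q\,(V_1^{-1})_{jj}\}\to\infty$.
\end{itemize}
Condition (A2) allows $p$ and the condition number to grow as any power of $q$. Condition (A3) says that the noncentrality per response of each relevant predictor diverges, however slowly.

\subsection{The criterion}

Put $Z=\hB S^{1/2}$ and $M=BS^{1/2}$. Given the design, $Z=M+\Sigma^{1/2}G$, where $G$ is standard Gaussian and independent of $\wS$. Write $\|a\|_*=\|\wS^{-1/2}a\|$ and
\[
v_j=\frac{S^{-1/2}e_j}{\|S^{-1/2}e_j\|},\qquad t_j=Zv_j,\qquad T_j=\|t_j\|_* .
\]
For $H\subset I$, let $P_H$ be the orthogonal projector onto the span of $(v_j)_{j\in H}$. Then $\hB_{I\setminus H}S^{1/2}=Z(\Id-P_H)$. Our criterion for deleting $H$ is
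\[
\xi_H=\|\wS^{-1/2}ZP_H\| .
\]
Its square is Roy's largest root statistic, and $T_j=\xi_{\{j\}}\le\xi_H$ for $j\in H$. The criterion of \cite{MNN} is, up to centering, the Hilbert--Schmidt norm of $n^{-1}ZP_HS^{1/2}$. Thus we use the same matrix, but we standardize it and take its largest singular value.

Let $\rho$ be the least eigenvalue of the Gram matrix of $v_1,\dots,v_p$. Then $\rho\ge(\|S\|\|S^{-1}\|)^{-1}$ and
\begin{equation}\label{rho}
\rho\,\|P_Hx\|^2\le\sum_{j\in H}\langle v_j,x\rangle^2 .
\end{equation}

\subsection{Reduction to a matrix model}

The next lemma shows that a guarantee on average, for all laws of the design, forces a guarantee in every direction.

\begin{lemma}\label{red}
Consider a sequence of models with Gaussian design satisfying (A1). Let $\tB$ be $\Lambda$-competitive and $\Lambda'>\Lambda$. For large $n$ there are a nonrandom basis $(f_j)_{j\in I_0}$ of $\R^d$ and a randomized estimator $\widehat M$ in the model $Z=M+G\in\R^{q\times d}$, with $G$ standard Gaussian, such that:

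(i) $\E\|(\widehat M-M)b\|^2\le\Lambda'q$ for all $M$ and all unit vectors $b$;

(ii) when $M=0$, the law of $\{j\in I_0:\widehat Mf_j=0\}$ is within $e^{-cn}$ of the law of $I_0\setminus\widetilde I_1$ in total variation, for some constant $c>0$.
\end{lemma}

\section{Selection of variables}

We give a general way of building safe estimators, and apply it first to exact and then to partial selection.

\subsection{Construction of safe estimators}

Fix $\tau\ge2$ and put $L=q^{1/6}$. We begin by shrinking $Z$ slightly towards the leave-one-out fits. Let $W=Z+g$, where
\[
g=-\frac qL\sum_{j\in I}\pi_j\omega_j\,t_jv_j^T,\qquad
\omega_j=\frac1{q+T_j^2},\qquad
\pi_j=\frac{\psi_j}{1+\sum_i\psi_i},\qquad
\psi_j=\min\Big\{1,\Big(\frac{8\tau\sqrt q}{T_j}\Big)^{2L}\Big\}.
\]

A \emph{block rule} assigns to each nonempty $H\subset I$ an event $\mathcal A_H$ and an estimator $D_H=D_HP_H$ of $MP_H$. Both depend on the data only through $(S,ZP_H,\wS)$. The matrix $D_H$ may also depend on an independent randomization, and $\bar\E$ denotes the average over it. Under invertible linear maps of the responses, $\mathcal A_H$ is invariant and $D_H$ is equivariant. We require, for some constants $\delta\in(0,1)$ and $c_0>0$:
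\begin{itemize}
\item[(B1)] on $\mathcal A_H$, one has $|H|\le\tau^2q$, $\xi_H\le\tau\sqrt q$ and $\|\wS^{-1/2}D_H\|\le\tau\sqrt q$;
\item[(B2)] if $\Sigma=\Id$ and $q$ and $m/q$ are large enough, then for all $S,M,H$ and all unit vectors $x=P_Hx$, conditionally on the design,
\[
P\big(\mathcal A_H,\ \bar\E\|(D_H-M)x\|^2>(\Lambda-\delta)q\big)\le e^{-c_0q}.
\]
\end{itemize}
Put $\chi_H=\min\{1,(2-2\sum_{j\notin H}\psi_j)_+\}$ and $\phi_H=\mathbf 1_{\mathcal A_H}\chi_H^L$, and define
\begin{equation}\label{est}
\widetilde M=W+\sum_{H\neq\emptyset}\phi_H\,(D_H-WP_H),\qquad \tB=\widetilde MS^{-1/2}.
\end{equation}
If $\phi_H>0$, then $T_j\le\tau\sqrt q$ for $j\in H$ and $T_j>8\tau\sqrt q$ for $j\notin H$. So the sum has at most one nonzero term, found by ranking the $T_j$ and cutting the list at $\tau\sqrt q$. If $\phi_H=1$, every $j\in H$ with $D_Hv_j=0$ is deleted.

\begin{proposition}\label{safe}
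For every block rule satisfying (B1) and (B2), there is a constant $q_0$ with the following property. The estimator equal to (\ref{est}) when $\min(q,m/q)\ge q_0$ and $p/\rho\le e^{L/2}$, and to $\hB$ otherwise, is $\Lambda$-safe. In the first case the risk inequality is strict for all $x\ne0$.
\end{proposition}

\subsection{Consistency and the optimal error exponent}

Define
\[
\lambda_\gamma(\theta)=(1+\theta)\Big(1+\frac\gamma\theta\Big),\qquad
\Upsilon(u)=u-\log(1+u)-\gamma\log\Big(1+\frac u\gamma\Big),
\]
and, for $\theta\ge\sqrt\gamma$,
\[
J_\gamma(\theta)=\frac{\Upsilon(\theta)-\Upsilon(\gamma/\theta)}2
=\int_{\sqrt\gamma}^{\theta}\frac{(y^2-\gamma)^2}{2y^2(1+y)(\gamma+y)}\,dy .
\]
For exact selection we take $\tau=1+\Lambda$ and
\begin{equation}\label{rule1}
D_H=0,\qquad
\mathcal A_H=\big\{|H|\le(\Lambda-\delta)^2q,\ \ \xi_H^2\le(1-\delta)\,q\,\lambda_{|H|/q}(\Lambda-\delta)\big\},
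\end{equation}
with $\delta$ tending slowly to zero. For $\Lambda=1$, this essentially deletes $H$ when $|H|<q$ and $\xi_H^2<2(q+|H|)$.

\begin{theorem}\label{exact}
Let $\Lambda\ge1$.

(i) There is a nonrandomized $\Lambda$-safe estimator $\tB$, depending only on $\Lambda$, such that under (A1)--(A3) with $\gamma<\Lambda^2$,
\[
P(\widetilde I_1\ne I_1)=\exp\{-qJ_\gamma(\Lambda)+o(q)\}.
\]
Moreover, with probability tending to one, $\|\Sigma^{-1/2}(\tB-\hB_{I_1})x\|^2\le2q^{-1/3}\mathcal R_x(\hB_{I_1})$ for all $x$.

(ii) Under (A1), every $\Lambda$-competitive estimator satisfies
\[
P(\widetilde I_1\ne I_1)\ge\exp\{-qJ_\gamma(\Lambda)-o(q)\}\ \text{ if }\gamma<\Lambda^2,
\qquad
\liminf P(\widetilde I_1\ne I_1)>0\ \text{ if }\gamma>\Lambda^2 .
\]
\end{theorem}

Under (A1)--(A3), the infimum of the factors $\Lambda\ge1$ compatible with consistent selection is therefore $\max(1,\sqrt\gamma)$. When $\gamma<1$, one estimator is never worse than full least squares and, with probability tending to one, is equivalent to least squares on the true model.

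\subsection{Partial selection beyond the threshold}

When $\gamma>1$, we ask how many irrelevant predictors can still be deleted at no cost. Theorem \ref{exact} suggests about $q$, but the answer can be larger. Put
\[
k_\gamma=1+\sqrt\gamma-\frac1{\sqrt\gamma}\in(1,\gamma).
\]

\begin{theorem}\label{partial}
Let $\gamma>1$.

(i) For every $k<k_\gamma$ there is a randomized $1$-safe estimator, depending only on $\gamma$ and $k$, such that
\[
P\big(I_1\subset\widetilde I_1\ \text{ and }\ |I_0\setminus\widetilde I_1|\ge kq\big)\to1
\]
whenever (A1)--(A3) hold and the $I_0\times I_0$ block of $V_1^{-1}$ is diagonal.

(ii) For every $k>k_\gamma$, under (A1) and for arbitrary $V_1$, every $1$-competitive estimator satisfies
\[
\limsup P\big(|I_0\setminus\widetilde I_1|\ge kq\big)<1 .
\]
\end{theorem}

The estimator in (i) deletes a random part of the apparently irrelevant predictors. It compensates by transforming the coefficients of the remaining part with an approximate resolvent of the deleted block.

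\section{Numerical values and scope}

Table 1 evaluates the limits in the two theorems. No simulation is involved.

\begin{table}[h]
\centering
\caption{Limits given by Theorems \ref{exact} and \ref{partial}}
\begin{tabular}{lcccccc}
\hline\hline
$\gamma=\lim d/q$ & 0.1 & 0.25 & 0.5 & 2 & 4 & 25\\
\hline
Inflation needed for consistency & 1 & 1 & 1 & 1.414 & 2 & 5\\
Error exponent without inflation & 0.0658 & 0.0255 & 0.0048 & 0 & 0 & 0\\
Fraction of $I_0$ deletable without inflation & 1 & 1 & 1 & 0.854 & 0.625 & 0.232\\
\hline
\end{tabular}
\end{table}

\noindent{\bf Remark 1.} The upper bound in Theorem \ref{exact}(i) uses normality of the design only to ensure that $V_1/2\preceq S/n\preceq2V_1$. It holds conditionally on any design with this property. Normality of the errors, which \cite{MNN} does not assume, is used throughout.

\medskip
\noindent{\bf Remark 2.} The unfavorable laws in Lemma \ref{red} are Gaussian laws contaminated by rare points of high leverage. Their only role is to give the pointwise bound (\ref{point}) below. The lower bounds thus hold for any estimator satisfying (\ref{point}), but we claim none for average risk over a narrower class of designs. We do not decide consistency at $\gamma=\Lambda^2$. The constant $q_0$ is not made explicit, and the estimators are not tuned for small $q$.

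\section{Proofs}

The letters $c,C$ denote positive constants that may depend on the fixed parameters, but not on the dimensions, the design or the coefficients.

\subsection{Preliminaries on Gaussian matrices}

Let $G$ be a standard Gaussian $q\times d$ matrix. We use the following known facts.

\begin{itemize}
\item[(F1)] A function of $G$ that is $1$-Lipschitz for the Frobenius norm exceeds its mean by $y$ with probability at most $e^{-y^2/2}$. If $d\le q$, the singular values of $G$ lie within $\sqrt d+y$ of $\sqrt q$ with probability at least $1-2e^{-y^2/2}$ \cite{DS}. Hence, if $\Sigma=\Id$, $\eta>0$ is fixed and $m/q$ is large enough,
\begin{equation}\label{wish}
P(\|\wS-\Id\|>\eta)\le e^{-cm},\qquad P(\|\wS\|>y)\le e^{-cmy}\quad(y\ge2).
\end{equation}
\item[(F2)] If $d/q\to\gamma\in(0,\infty)$, the empirical law of the eigenvalues $\lambda_i$ of $G^TG/q$ has a limit with upper edge $(1+\sqrt\gamma)^2$ \cite{MP}. For $\lambda$ beyond this edge, $q^{-1}\sum_i\lambda_i/(\lambda-\lambda_i)\to u_\gamma(\lambda)$ in probability, where $u_\gamma(\lambda)$ is the root $u<\sqrt\gamma$ of $\lambda_\gamma(u)=\lambda$. By the Hoffman--Wielandt inequality, the limit law is unchanged if a matrix of Frobenius norm $o(q)$ is added to $G$. If $f$ is Lipschitz and constant beyond the edge, then $q^{-1}\sum_if(\lambda_i)$ deviates from its limit by a fixed amount with probability at most $e^{-cq^2}$, for large $q$ \cite{GZ}.
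\item[(F3)] In the same limit, for unit vectors $a,b$ and $\theta\ge0$, $\|\sqrt{\theta q}\,ab^T+G\|^2/q\to\lambda_\gamma(\max(\theta,\sqrt\gamma))$ in probability \cite{BN}.
\end{itemize}

The next two lemmas belong to the known theory of spiked models; see \cite{JO,MRZ} for contiguity and \cite{MV,BDMN} for the large deviations. We prove them in the form that we need.

\begin{lemma}\label{power}
Fix $\theta,\eta>0$. For large $q$, all $1\le d\le\theta^2q$ and all $M$ with $\|M\|^2\ge\theta q$,
\[
P\Big(\|M+G\|\le\sqrt{q\lambda_{d/q}(\theta)}-\eta\sqrt q\Big)\le e^{-cq}.
\]
\end{lemma}

\begin{proof}
The function $M\mapsto\E\|M+G\|$ is convex and orthogonally invariant on both sides. On diagonal matrices it is even in each entry, so it is nondecreasing in each singular value. It is thus at least $\E\|\sqrt{\theta q}\,e_1e_1^T+G\|\ge\sqrt{q\lambda_{d/q}(\theta)}-o(\sqrt q)$. To see that the last bound is uniform in $d$, pass to a subsequence along which $d/q$ converges. Use (F3) if the limit is positive, and the norm of the first column if it is zero. The lemma follows from (F1).
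\end{proof}

Let $P_\theta$ be the law of $Z=\sqrt{\theta q}\,ab^T+G$, where $a,b$ are uniform on the unit spheres and $a,b,G$ are independent. Put $\mathcal L_\theta=dP_\theta/dP_0$.

\begin{lemma}\label{lr}
(i) If $\theta^2q<d$, then $P_\theta(A)^2\le(1-\theta^2q/d)^{-1/2}P_0(A)$ for every event $A$.

(ii) If $d/q\to\gamma>0$, $\theta>\sqrt\gamma$ and $\eta>0$, then $P_\theta(\log\mathcal L_\theta\le qJ_\gamma(\theta)+\eta q)\to1$ and
\[
P\big(\|G\|^2\ge q\lambda_\gamma(\theta)\big)\le\exp\{-qJ_\gamma(\theta)+o(q)\}.
\]
\end{lemma}

\begin{proof}
(i) With independent copies $a',b'$, we have $\E_0\mathcal L_\theta^2=\E\exp(\theta q\langle a,a'\rangle\langle b,b'\rangle)$. The two inner products are symmetric, and their even moments are at most those of $N(0,1/q)$ and $N(0,1/d)$. So $\E_0\mathcal L_\theta^2\le(1-\theta^2q/d)^{-1/2}$, and the Cauchy--Schwarz inequality concludes.

(ii) Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $N=Z^TZ/q$, and define $h_l\ge0$ by $\sum_lh_lz^l=\prod_i(1-z\lambda_i)^{-1/2}$. Writing this product as a Gaussian integral gives $h_l=(d/2)_l\,\E_b(b^TNb)^l/l!$, where $(\cdot)_l$ is the rising factorial. Integrating over $a$ and then over $b$, we get
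\[
\mathcal L_\theta=e^{-\theta q/2}\sum_{l\ge0}a_lh_l,\qquad a_l=\frac{(\theta q^2/4)^l}{(q/2)_l(d/2)_l}.
\]
From the ratio of consecutive terms, for any $\lambda>0$,
\begin{equation}\label{al}
\frac2q\log\max_l(a_l\lambda^l)\to\int_0^\infty\log_+\frac{\theta\lambda}{(1+y)(\gamma+y)}\,dy .
\end{equation}
For $\lambda=\lambda_\gamma(\theta)$ the integrand vanishes beyond $\theta$, the limit equals $\theta+\Upsilon(\theta)$, and the single index $l_0=\lfloor\theta q/2\rfloor$ gives the same limit. By (F2), the value of $-q^{-1}\sum_i\log(1-\lambda_i/\lambda)$ under the limit law is
\begin{equation}\label{pot}
\int_\lambda^\infty u_\gamma(y)\,\frac{dy}y=-\Upsilon(u_\gamma(\lambda)),
\qquad\text{and}\qquad u_\gamma(\lambda_\gamma(\theta))=\frac\gamma\theta .
\end{equation}
If $\lambda>\lambda_\gamma(\theta)$, then by (F3) $\lambda_1$ stays below $\lambda$ by a fixed margin with $P_\theta$-probability tending to one. On this event
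\[
\mathcal L_\theta\le e^{-\theta q/2}\max_l(a_l\lambda^l)\prod_i(1-\lambda_i/\lambda)^{-1/2}.
\]
Use (\ref{al}) and (\ref{pot}) and let $\lambda\downarrow\lambda_\gamma(\theta)$. This proves the first claim.

Now take $\lambda=\lambda_\gamma(\theta)$ and suppose that $\lambda_1\ge\lambda$. Let $h_l'$ be the coefficients associated with $\lambda_i'=\min\{\lambda_i,(1+\sqrt\gamma)^2\}$, $i\ge2$. The $l$-th coefficient of $(1-z)^{-1/2}$ is at least $1/(2l+1)$, so
\[
h_{l_0}\ge\frac{\lambda^{l_0}}{2l_0+1}\sum_{l\le l_0}h_l'\lambda^{-l}.
\]
The probability distribution proportional to $(h_l'\lambda^{-l})_{l\ge0}$ has mean $\frac12\sum_{i\ge2}\lambda_i'/(\lambda-\lambda_i')$. Outside an event of $P_0$-probability $e^{-cq^2}$, the ratio of this mean to $l_0$ is close to $\gamma/\theta^2<1$. By Markov's inequality, the last sum is then at least $c\prod_{i\ge2}(1-\lambda_i'/\lambda)^{-1/2}$. By (F2), (\ref{al}) and (\ref{pot}), it follows that $\log\mathcal L_\theta\ge q(J_\gamma(\theta)-\eta)$, outside a further event of probability $e^{-cq^2}$. Since $\E_0\mathcal L_\theta=1$ and $\eta$ is arbitrary, the second claim follows.
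\end{proof}

\subsection{Proof of Lemma \ref{red}}

Fix $x\in\R^p$. Consider the design $X+K\zeta x$, where $X\sim N(0,V_1)$ and the independent variable $\zeta$ equals $\pm1$ with probability $\eta/2$ each, and $0$ otherwise. Its covariance is $V_1+\eta K^2xx^T$. For this design
\[
\E S^{-1}\preceq V_1^{-1}/(n-p-1).
\]
Indeed, after whitening by $V_1$ and any rotation, a diagonal entry of $S^{-1}$ is the inverse squared distance of one column of the design matrix to the span of the others. Given the $\zeta$'s and the other columns, this squared distance is a noncentral $\chi^2_{n-p+1}$ variable.

With probability $(1-\eta)^n$ no observation is contaminated. Hence, with the expectation taken under the Gaussian design,
\[
(1-\eta)^n\eta K^2\,\E\|\Sigma^{-1/2}(\tB-B)x\|^2\le\Lambda q\,\frac{p+\eta K^2x^TV_1^{-1}x}{n-p-1}.
\]
Letting $K\to\infty$ and then $\eta\to0$ gives, for all $B$ and $x$,
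\begin{equation}\label{point}
\E\|\Sigma^{-1/2}(\tB-B)x\|^2\le\frac{\Lambda q\,x^TV_1^{-1}x}{n-p-1}.
\end{equation}

Let $B_0$ be the coefficient matrix of the given model. Let the columns of $O\in\R^{p\times d}$ be an orthonormal basis of the span of $(V_1^{-1/2}e_j)_{j\in I_0}$, so that $B_0V_1^{1/2}O=0$. Put $n'=(1+\eta)n$, where now $\eta>0$ is fixed with $\Lambda(1+\eta)<\Lambda'$, and set
\[
B=B_0+n'^{-1/2}\Sigma^{1/2}MO^TV_1^{-1/2},\qquad f_j=O^TV_1^{-1/2}e_j .
\]
Given $Z=M+G$, draw a $p\times n$ matrix $\mathbb X$ with independent $N(0,V_1)$ columns and put $A=n'^{-1/2}O^TV_1^{-1/2}\mathbb X$. If $\|A\|>1$, which has probability at most $e^{-cn}$, put $\widehat M=Z$. Otherwise draw a standard Gaussian $q\times n$ matrix $G'$ and form
\[
\mathbb Y=B_0\mathbb X+\Sigma^{1/2}\big\{ZA+G'(\Id-A^TA)^{1/2}\big\}.
\]
Given $\mathbb X$, this has the law of the responses in the model with coefficient matrix $B$. Compute $\tB$ from $(\mathbb X,\mathbb Y)$ and put $\widehat M=\sqrt{n'}\,\Sigma^{-1/2}\tB V_1^{1/2}O$. Then (i) follows from (\ref{point}) with $x=V_1^{1/2}Ob$, and (ii) follows from $\widehat Mf_j=\sqrt{n'}\,\Sigma^{-1/2}\tB e_j$. \qed

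\subsection{Proof of Proposition \ref{safe}}

We condition on the design and, by equivariance, take $\Sigma=\Id$. We assume that $q$ and $m/q$ are large and that $p/\rho\le e^{L/2}$. Fix $x\neq0$. We must show that $\E\|(\widetilde M-M)x\|^2<\Lambda q\|x\|^2$. Put $s=\|\wS\|$, $\mu_j=Mv_j$, $n_j=1+\|\mu_j\|^2/q$ and
\[
Q(y,z)=\sum_j\pi_j\omega_j\langle v_j,y\rangle\langle v_j,z\rangle,\qquad Q(y)=Q(y,y),\qquad \beta=q\sqrt{Q(x)/L}.
\]
We show that the shrinkage gains a multiple of $\E\beta^2$, and that this gain pays for the choice of $H$ and for the failures of the block rule.

\medskip
\noindent\emph{Step 1: the gain from shrinkage.} Since $\sum_j\pi_j\le1$ and $\omega_jT_j^2\le1$,
\begin{equation}\label{gb}
\|gy\|_*\le\frac qL\sqrt{Q(y)},\qquad Q(y)\le\frac{\|y\|^2}q .
\end{equation}
Let $\partial_{a,y}$ denote the derivative with respect to $Z$ in the direction $ay^T$, with $\wS$ fixed. For an $\R^q$-valued function $F$, put $\dv_yF=\sum_i\partial_{e_i,y}F_i$. Stein's identity reads $\E\langle Gy,F\rangle=\E\dv_yF$. It requires regularity only in the directions $ay^T$, and the functions to which we apply it are bounded and Lipschitz in these directions, given $\wS$.

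From $|\partial_{a,y}T_j|\le|\langle v_j,y\rangle|\,\|a\|_*$ we obtain, almost everywhere,
\begin{equation}\label{der}
|\partial_{a,y}\log\psi_j|\le3L\sqrt{\omega_j}\,|\langle v_j,y\rangle|\,\|a\|_*,\qquad
|\partial_{a,y}\log\omega_j|\le2\sqrt{\omega_j}\,|\langle v_j,y\rangle|\,\|a\|_*,
\end{equation}
and hence $|\partial_{a,y}\log(1+\sum_i\psi_i)|\le3L\sqrt{Q(y)}\,\|a\|_*$. Also
\[
\dv_y(\pi_j\omega_jt_j)=\pi_j\omega_j\big\{q\langle v_j,y\rangle+\partial_{t_j,y}\log(\pi_j\omega_j)\big\}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{div}
\Big|\dv_y(gz)+\frac{q^2}LQ(y,z)\Big|\le\frac qL(6L+2)\sqrt{Q(y)Q(z)} .
\end{equation}

Let $\kappa_j$ be the value of $\psi_j\omega_j$ when $\wS$ is replaced by $\Id$. It is independent of $\wS$. If $s>2$ then $\pi_j\omega_j\le s^{L+1}\kappa_j$, and if $\wS\succeq\Id/2$ then $\pi_j\omega_j\ge2^{-L-1}\kappa_j/(p+1)$. By (\ref{wish}), $\E[s^{L+2};s>2]\le e^{-cm}$. Further, $\|t_j\|^2\le2qn_j$ with probability at least $1/2$, and then $\kappa_j\ge n_j^{-L-1}/(3q)$. These facts give
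\begin{equation}\label{low}
\E[s\pi_j\omega_j]\le3\,\E[\pi_j\omega_j],\qquad \E[\pi_j\omega_j]\ge\frac{(2n_j)^{-L-1}}{Cpq}.
\end{equation}
In particular $\E\|gx\|^2\le\E[s\beta^2]/L\le3\E\beta^2/L$. Stein's identity and (\ref{div}) now yield
\begin{equation}\label{gain}
\E\|(W-M)x\|^2\le q\|x\|^2-\tfrac32\,\E\beta^2 .
\end{equation}

\noindent\emph{Step 2: the cost of switching to the block rule.} For a given $H$, write $x_0=P_Hx$, $x_1=x-x_0$, $\alpha=\sqrt q\,\|x_0\|$ and $R=(D_H-W)x_0$. At most one $\phi_H$ is nonzero, so convexity gives
\begin{equation}\label{conv}
\|(\widetilde M-M)x\|^2\le\|(W-M)x\|^2+\sum_H\phi_H\Delta_H,
\end{equation}
where
\[
\Delta_H=\|(D_H-M)x_0\|^2-\|(W-M)x_0\|^2+2\langle gx_1,R\rangle+2\langle Gx_1,R\rangle .
\]
On $\{\phi_H>0\}$ we have $\sum_{j\notin H}\psi_j<1$ and $1+\sum_i\psi_i\le Cq$, and $\pi_j\omega_j\ge c/q^2$ for $j\in H$. By (\ref{rho}), (\ref{gb}) and (B1), on this event
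\begin{equation}\label{three}
\beta^2\ge\frac{c\rho\,\alpha^2}{Lq}\ge2^{-L}\alpha^2,\qquad
\frac qL\sqrt{Q(x_1)}\le\frac{\alpha+\beta}{\sqrt L},\qquad
\|gx_0\|_*\le\frac\alpha L,\qquad \|R\|_*\le C\alpha .
\end{equation}
Hence $|\langle gx_1,R\rangle|\le Cs\,\alpha(\alpha+\beta)/\sqrt L$.

Moving $Z$ in a direction $ax_1^T$ leaves $ZP_H$, $\mathcal A_H$ and $D_H$ unchanged. Stein's identity therefore applies to $\phi_HR$ and gives
\[
\E\,\phi_H\langle Gx_1,R\rangle=\E\big[\partial_{R,x_1}\phi_H-\phi_H\dv_{x_1}(gx_0)\big].
\]
By (\ref{gb}), (\ref{div}) and (\ref{three}), $|\dv_{x_1}(gx_0)|\le2\alpha(\alpha+\beta)/\sqrt L$. The derivative of $\phi_H$ vanishes where $\phi_H=0$. Elsewhere, by (\ref{der}), (\ref{three}) and $L^3=\sqrt q$,
\begin{align*}
|\partial_{R,x_1}\phi_H|
&\le6L^2\chi_H^{L-1}\|R\|_*\sum_{j\notin H}\psi_j\sqrt{\omega_j}\,|\langle v_j,x_1\rangle|\\
&\le CL^2\chi_H^{L-1}\alpha\sqrt{qQ(x_1)}
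\le C\chi_H^{L-1}\frac{\alpha(\alpha+\beta)}{\sqrt L}.
\end{align*}
Now $\chi_H^{L-1}\le2\chi_H^L+2^{1-L}$, and $2^{-L}\alpha(\alpha+\beta)\le2\beta^2$ by (\ref{three}). Collecting these bounds, and using $2(1+s)\alpha\beta\le(1+s)^2\alpha^2+\beta^2$, we obtain
\begin{equation}\label{switch}
\E\,\phi_H\Delta_H\le\E\,\phi_H\Xi_H+\frac C{\sqrt L}\,\E[\beta^2;\phi_H>0],
\end{equation}
where
\[
\Xi_H=\bar\E\|(D_H-M)x_0\|^2-\|(W-M)x_0\|^2+C(1+s)^2\alpha^2/\sqrt L .
\]
The events $\{\phi_H>0\}$ are disjoint, so the last terms of (\ref{switch}) add up to at most $\frac12\E\beta^2$.

\medskip
\noindent\emph{Step 3: the cost of failures.} Let $H_*=\{j:\|\mu_j\|\le4\tau\sqrt q\}$. If $j\notin H_*$ and $T_j\le\tau\sqrt q$, then either $\|Gv_j\|\ge\|\mu_j\|/2$ or $s\ge\|\mu_j\|^2/(4\tau^2q)\ge4$. By (F1),
\begin{equation}\label{far}
P(T_j\le\tau\sqrt q)\le2e^{-cqn_j}\qquad(j\notin H_*).
\end{equation}
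If $j\in H_*$, $\|Gv_j\|\le2\sqrt q$ and $\wS\succeq\Id/2$, then $T_j\le8\tau\sqrt q$. Combining this with (B2) and (F1), we find an event $\mathcal B$ with $P(\mathcal B)\le Cpe^{-cq}$, outside which $\phi_H>0$ implies
\[
H=H_*,\qquad s\le2,\qquad \|Gx_0\|\ge(1-\delta/4)\alpha,\qquad \bar\E\|(D_H-M)x_0\|^2\le(\Lambda-\delta)\alpha^2 .
\]
In that case $\|gx_0\|\le2\alpha/L$, and so $\Xi_H\le(\Lambda-1)\alpha^2\le(\Lambda-1)q\|x\|^2$.

On $\mathcal B$ we use a crude bound. Writing $M=Z-G$ and using (B1) and (\ref{rho}), we get
\[
\sum_H\phi_H\Xi_H\le\frac\Theta\rho\sum_j\langle v_j,x\rangle^2\mathbf 1\{T_j\le\tau\sqrt q\},
\qquad\Theta=C\{q(1+s)^2+\|G\|^2\},
\]
with $\E\Theta^2\le C(p+q)^2$. For every $j$ we have $P(\mathcal B,\,T_j\le\tau\sqrt q)\le Cpe^{-cqn_j}$. This follows from (\ref{far}) if $j\notin H_*$, and from the boundedness of $n_j$ otherwise. Thus
\[
\E\Big[\sum_H\phi_H\Xi_H;\mathcal B\Big]\le\frac{C(p+q)\sqrt p}\rho\sum_j\langle v_j,x\rangle^2e^{-cqn_j}\le\tfrac12\,\E\beta^2 .
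\]
The last inequality uses (\ref{low}), $(2n_j)^{L+1}\le e^{(L+1)n_j}$, $p/\rho\le e^{L/2}$ and $L=o(q)$. Together with (\ref{gain}), (\ref{conv}) and (\ref{switch}), this gives
\[
\E\|(\widetilde M-M)x\|^2\le\Lambda q\|x\|^2-\tfrac12\,\E\beta^2 .
\]
Since the $v_j$ span $\R^p$, we have $\E\beta^2>0$. \qed

\subsection{Proof of Theorem \ref{exact}}

\emph{Part (ii).} Take $\theta>\Lambda'>\Lambda$ and let $\widehat M$ be given by Lemma \ref{red}. When $M=\sqrt{\theta q}\,ab^T$ and $\widehat M=0$, the loss in the direction $b$ is $\theta q$. Hence
\[
P_\theta(\widehat M\ne0)\ge1-\Lambda'/\theta,\qquad\text{while}\qquad
P_0(\widehat M\ne0)\le P(\widetilde I_1\ne I_1)+e^{-cn}.
\]
Independent randomization does not change the likelihood ratio. If $\gamma>\Lambda^2$, choose $\theta<\sqrt\gamma$; then $P_0(\widehat M\ne0)$ is bounded away from zero by Lemma \ref{lr}(i). If $\gamma<\Lambda^2$, Lemma \ref{lr}(ii) gives $P_0(\widehat M\ne0)\ge c\exp\{-q(J_\gamma(\theta)+\eta)\}$ for large $q$. As $n/q\to\infty$, it remains to let $\eta\downarrow0$ and $\theta\downarrow\Lambda$.

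\medskip
\noindent\emph{Part (i).} Take $\Sigma=\Id$ and fix $\delta$. The rule (\ref{rule1}) satisfies (B1) with $\tau=1+\Lambda$. If $\|MP_H\|^2\le(\Lambda-\delta)q$, the event in (B2) is empty. Otherwise $P(\mathcal A_H)\le e^{-cq}$, by $\|ZP_H\|^2\le\|\wS\|\xi_H^2$, (\ref{wish}) and Lemma \ref{power}. So Proposition \ref{safe} applies, with a constant $q_0(\delta)$. Take $\delta=1/i$, where $i$ is the largest integer in $[2,q]$ such that $q_0(1/i)\le\min(q,m/q)$, and use $\hB$ if there is none. This estimator is $\Lambda$-safe, and $\delta\to0$ under (A1).

Let $H=I_0$, so that $MP_H=0$. Fix $\theta\in(\sqrt\gamma,\Lambda)$ and a small $\eta>0$. By (A1)--(A3) and (F1), the following statements hold outside an event whose probability is $o(e^{-Kq})$ for every $K$:
\begin{itemize}
\item $V_1/2\preceq S/n\preceq2V_1$, so that $p/\rho\le e^{L/2}$ and $\min_{j\in I_1}\|\mu_j\|^2/q\to\infty$;
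\item $\|\wS-\Id\|\le\eta$;
\item $\|Gv_j\|$ and $\|G(\Id-P_H)v_j\|$ are at most $\|\mu_j\|/2$ for all $j\in I_1$.
\end{itemize}
They imply $\sum_{j\notin H}\psi_j\le pe^{-L}\le1/2$, so $\chi_H=1$. If moreover $\|GP_H\|^2<q\lambda_\gamma(\theta)$, then $\mathcal A_H$ holds for large $q$, provided that $\eta$ was chosen small enough. In that case $\widetilde M=W(\Id-P_H)$, and all of $I_0$ is deleted. For $j\in I_1$ we have $\|\widetilde Mv_j\|\ge\|\mu_j\|/2-C\sqrt q>0$, so $\widetilde I_1=I_1$. Lemma \ref{lr}(ii), with $\theta\uparrow\Lambda$, gives the upper bound on the error probability, and part (ii) gives the lower bound.

On the same event, put $y=(\Id-P_H)S^{-1/2}x$. Then $(\tB-\hB_{I_1})x=gy$ and $\mathcal R_x(\hB_{I_1})=q\|y\|^2$. By (\ref{gb}), $\|gy\|^2\le2q\|y\|^2/L^2$, which is the last claim. \qed

\subsection{Proof of Theorem \ref{partial}(ii)}

We may assume that $k<\gamma$. Suppose that the probability tends to one along a subsequence, and work along it. Fix $\Lambda'>1$ and take $\widehat M$ from Lemma \ref{red}. With $P_0$-probability tending to one, $\widehat MO=0$ for one of at most $2^d$ nonrandom matrices $O$ having $\lceil kq\rceil$ orthonormal columns.

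Fix $0<\theta<\sqrt\gamma$ and $\eta>0$. Put $w=\theta/(1+\theta)$, $\lambda=\lambda_\gamma(\theta)+2\eta$, $N=Z^TZ/q$ and $N_O=O^TNO$. With $P_0$-probability tending to one, $N\prec\lambda\Id$. By (F2), applied to $y/(\lambda-y)$ truncated at $(1+\sqrt k)^2$, and a union bound, we also have with $P_0$-probability tending to one
\begin{equation}\label{unif}
\tr\{N_O(\lambda\Id-N_O)^{-1}\}\ge q(u_k(\lambda)-\eta)\qquad\text{for all these }O.
\end{equation}
Now give $M$ the prior $ab^T$, with $a\sim N(0,\theta\Id)$ and $b$ independent and uniform on the sphere. Since $\|a\|^2/q\to\theta$, Lemma \ref{lr}(i) shows that all the preceding events still have probability tending to one.

Given $(Z,b)$, the law of $a$ is $N(wZb,w\Id)$. Put $A=wZ-\widehat M$ and $\Gamma=\E[bb^T|Z]$. Lemma \ref{red}(i) gives
\begin{equation}\label{bayes}
\Lambda'q\ge wq+\E\tr(A\Gamma A^T).
\end{equation}
Given $Z$, the density of $b$ on the sphere is proportional to $\exp(wq\,b^TNb/2)$. Work in an eigenbasis of $N$, with eigenvalues $\lambda_i$; then $\Gamma$ is diagonal by symmetry. The tangent field $b_i(e_i-b_ib)$ has spherical divergence $1-d\,b_i^2$, so integration by parts gives
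\[
1=wq\,\E\Big[b_i^2\Big(\frac d{wq}+b^TNb-\lambda_i\Big)\,\Big|\,Z\Big].
\]
Under the joint law, $b^TNb$ is distributed as $(1+\theta)\chi_q^2/q$. Hence $q\,\E[(b^TNb-1-\theta-\eta)_+|Z]\to0$ in mean. Since $\gamma/w+1+\theta=\lambda_\gamma(\theta)$, we obtain $1-\eta\le wq\,\Gamma_{ii}(\lambda-\lambda_i)$ for all $i$, with probability tending to one. That is,
\[
\Gamma\succeq\frac{1-\eta}{wq}(\lambda\Id-N)^{-1}\succeq\frac{1-\eta}{wq}\,O(\lambda\Id-N_O)^{-1}O^T ,
\]
where the second inequality holds for every $O$ with orthonormal columns. If $\widehat MO=0$, then $AO=wZO$, and (\ref{unif}) gives $\tr(A\Gamma A^T)\ge(1-\eta)wq(u_k(\lambda)-\eta)$. Insert this in (\ref{bayes}). Let $q\to\infty$, and then $\eta\downarrow0$, $\Lambda'\downarrow1$ and $\theta\uparrow\sqrt\gamma$. With $u=u_k((1+\sqrt\gamma)^2)$ we find
\[
\frac{\sqrt\gamma}{1+\sqrt\gamma}(1+u)\le1,\qquad\text{that is,}\qquad u\le\frac1{\sqrt\gamma}.
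\]
By the definition of $u$,
\begin{equation}\label{ku}
k=\frac{u(1+\sqrt\gamma)^2}{1+u}-u=\gamma-\frac{(\sqrt\gamma-u)^2}{1+u}.
\end{equation}
The right side increases on $[0,\sqrt\gamma]$ and equals $k_\gamma$ at $u=1/\sqrt\gamma$. Hence $k\le k_\gamma$, a contradiction. \qed

\subsection{Proof of Theorem \ref{partial}(i)}

It suffices to delete $(k+o_P(1))q$ predictors for each $k\in(0,k_\gamma)$. Put $\theta=\sqrt\gamma$, $w=\theta/(1+\theta)$ and $\lambda_*=(1+\theta)^2$. By (\ref{ku}), $u=u_k(\lambda_*)$ satisfies $u<1/\theta$, so that $w(1+u)<1$. Put
\[
r=1-\frac k\gamma=\frac{(1-u/\theta)^2}{1+u}.
\]
Let $\Omega$ be a diagonal matrix with independent Bernoulli$(k/\gamma)$ entries, which marks the columns to be deleted. For a polynomial $\Phi$ and $z\in\R^{q\times d}$, define
\[
F(z)=\Phi(z\Omega z^T/q)\,z\,(\Id-\Omega).
\]

\begin{lemma}\label{block}
There are a polynomial $\Phi$ and constants $\delta,\eta_1>0$ such that
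$\E\|F(M+G)x-Mx\|^2\le(1-3\delta)q$
for all unit vectors $x$, whenever $q\ge1/\eta_1$, $|d/q-\gamma|\le\eta_1$ and
\begin{equation}\label{small}
\max_j\|Me_j\|^2\le\eta_1q,\qquad\|M\|^2\le(\theta+\eta_1)q .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to find $\Phi$ and a constant smaller than one that bounds the upper limit of the risk divided by $q$, along every sequence satisfying these conditions with $\eta_1\to0$.

Write $Z=M+G$ and $\Phi_\Omega=\Phi(Z\Omega Z^T/q)$. Given $\Omega$, the moments of $\|\Phi_\Omega\|$ are bounded, and $G(\Id-\Omega)$ is independent of $\Phi_\Omega$. Moreover $\E\|M(\Id-\Omega)x-rMx\|^2\le\max_j\|Me_j\|^2=o(q)$. The risk therefore equals
\begin{equation}\label{split}
\E\big[\|(\Id-\Omega)x\|^2\tr\Phi_\Omega^2\big]+\E\|(\Id-r\Phi_\Omega)Mx\|^2+o(q).
\end{equation}

Condition on $\Omega$, with $\tr\Omega/q\to k$. Let $A$ be the matrix formed by the marked columns of $Z/\sqrt q$, written in singular bases of its mean. By sign symmetry, $\E\varphi(AA^T)$ is diagonal for every polynomial $\varphi$. Consider any diagonal entry, relabeled as the first. Passing to a subsequence, assume that the corresponding squared singular value of $\E A$ tends to $kt$. Let $a^T$ be the first row of $A$, and $A_1$ the matrix of the other rows. For large $\lambda$,
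\[
[(\Id-AA^T/\lambda)^{-1}]_{11}=\big\{1-a^T(\lambda\Id-A_1^TA_1)^{-1}a\big\}^{-1}.
\]
The quadratic form on the right equals
\[
q^{-1}\tr(\lambda\Id-A_1^TA_1)^{-1}+kt\,[(\lambda\Id-A_1^TA_1)^{-1}]_{11}+o_P(1).
\]
The Frobenius norm of $M$ is $o(q)$, so (F2) applies with ratio $k$. Writing $u_k=u_k(\lambda)$, the first term tends to $(k+u_k)/\lambda=u_k/(1+u_k)$. If $t>0$, the first column of $A_1$ has mean zero, and the same Schur formula shows that the bracket in the second term tends to $1/(\lambda-1-u_k)=u_k/\{k(1+u_k)\}$. So the spectral measure of $AA^T$ at $e_1$ converges in probability to a compactly supported law $\nu_t$ with
\begin{equation}\label{nu}
\int\frac\lambda{\lambda-y}\,\nu_t(dy)=\frac{1+u_k(\lambda)}{1-t\,u_k(\lambda)} .
\end{equation}
Expanding in $1/\lambda$ shows that $\bar\varphi(t)=\int\varphi\,d\nu_t$ is a polynomial in $t$. Since $\|A\|$ has bounded moments and the entry and the subsequence were arbitrary, we have proved that
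\[
\E[\varphi(Z\Omega Z^T/q)\,|\,\Omega]=\bar\varphi\big(M\Omega M^T/(kq)\big)+o(1)
\]
in operator norm. For a nonrandom unit vector $z$,
\[
\E\|M(\Omega-(k/\gamma)\Id)M^Tz\|^2\le\|M\|^2\max_j\|Me_j\|^2=o(q^2).
\]
By telescoping powers, we may thus replace $M\Omega M^T/(kq)$ by $MM^T/(\gamma q)$ when $\bar\varphi$ is applied to the nonrandom vector $Mx$. Finally $q^{-1}\tr\Phi_\Omega^2\to\int\Phi^2d\nu_0$, by (F2). Hence (\ref{split}) is at most $q\max_{0\le t\le1/\theta}f(t)+o(q)$, where
\[
f(t)=r\int\Phi^2\,d\nu_0+\gamma t\int(1-r\Phi)^2\,d\nu_t .
\]

For $\lambda>(1+\sqrt k)^2$, $u_k(\lambda)$ is a convergent series in $1/\lambda$ with nonnegative coefficients, and $t\,u_k(\lambda)\le\sqrt k/\theta<1$ when $t\le1/\theta$. By (\ref{nu}), these $\nu_t$ are all supported in $[0,(1+\sqrt k)^2]$. By uniform approximation on this interval, it suffices to prove that $\max f<1$ for the function $\Phi(y)=w\lambda_*/(\lambda_*-y)$. For this function, (\ref{nu}) and its derivative in $\lambda$ give
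\[
\int\Phi\,d\nu_t=\frac{w(1+u)}{1-tu},\qquad
\int\Phi^2d\nu_t=\Big(\frac{w(1+u)}{1-tu}\Big)^2\{1+(1+t)\zeta\},\qquad
\zeta=\frac{u(1+u)}{(\theta-u)(2+\theta+u)} .
\]
With $h(t)=w(1-u/\theta)^2/(1-tu)$, this yields
\[
f(t)=rw^2(1+u)^2(1+\zeta)+\gamma t\,(1-h(t))^2+\gamma t(1+t)\,\zeta\,h(t)^2 .
\]
The last term increases with $t$. The derivative of the middle term is $\gamma(1-h)(1-h-2th')$. Both factors in parentheses decrease with $t$, and at $t=1/\theta$ they equal $(1+u)/(1+\theta)$ and $(1-u)/(1+\theta)$, which are positive. So $f$ is largest at $1/\theta$, where
\[
f(1/\theta)=\frac{(\theta-u)^2(1+u)+\theta(1+u)^2+u(1+u)(\theta-u)}{(1+\theta)^2}=w(1+u)<1 .\qedhere
\]
\end{proof}

We now define the block rule. Let $U_H$ be the matrix with columns $(v_j)_{j\in H}$, and put
\[
C_H=U_H^TU_H,\qquad O_H=U_HC_H^{-1/2},\qquad z_H=\wS^{-1/2}ZO_H,\qquad
D_H=\wS^{1/2}F(z_H)\,C_H^{-1/2}O_H^T .
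\]
Then $D_HU_H=\wS^{1/2}F(z_H)$, so $D_Hv_j=0$ for every marked $j$. The rule is equivariant, because $F$ commutes with left multiplication by orthogonal matrices. For a constant $\eta>0$, small compared with $\eta_1$ and $\delta$, let $\mathcal A_H$ be the event
\[
\big||H|/q-\gamma\big|\le\eta,\quad\|C_H-\Id\|\le\eta,\quad
\max_j\|z_He_j\|\le(1+\eta)\sqrt q,\quad\|z_H\|\le(1+\theta+\eta)\sqrt q .
\]
Condition (B1) holds for a large enough $\tau$.

To check (B2), write $ZO_H=M'+G'$ with $M'=MO_H$, and write the unit vector as $O_Hx$. We may assume the first two conditions of $\mathcal A_H$, which depend only on the design. Suppose that $M'$ violates (\ref{small}). If one of its columns is too large, then $P(\mathcal A_H)\le e^{-cq}$ by (F1). If its norm is too large, the same bound follows from (\ref{wish}) and Lemma \ref{power}, because $\lambda_\gamma(\theta+\eta_1)>(1+\theta)^2$.

Suppose instead that $M'$ satisfies (\ref{small}). For a large constant $K$, the matrix $M'+G'$ lies in the convex set $\mathcal K=\{z:\|z\|\le K\sqrt q\}$ with probability at least $1-e^{-cq}$. On $\mathcal K$ the map $F$ is $C$-Lipschitz for the operator norm, uniformly in $\Omega$. Let $\ell$ be the function $z\mapsto(\bar\E\|F(z)x-M'x\|^2)^{1/2}$ composed with the Frobenius projection onto $\mathcal K$. It is $C$-Lipschitz for the Frobenius norm and bounded by $C\sqrt q$. By Lemma \ref{block} and (F1), $\ell(M'+G')^2\le(1-2\delta)q$ with probability at least $1-e^{-cq}$. On $\mathcal A_H\cap\{\|\wS-\Id\|\le\eta\}$ we have
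\[
\|D_HO_Hx-F(M'+G')x\|\le C\eta\sqrt q,
\]
with $C$ independent of $\eta$. This proves (B2) with $\Lambda=1$ for small $\eta$. Proposition \ref{safe} then provides a $1$-safe estimator.

Finally, take $H=I_0$ under the assumptions of the theorem. The matrix $C_H$ is the correlation matrix of the $H\times H$ block of $S^{-1}$. As $p/n\to0$ and the corresponding block of $V_1^{-1}$ is diagonal, $\|C_H-\Id\|\to0$ in probability. Since $MO_H=0$, (F1) and (F3) give $P(\mathcal A_H)\to1$. As in the proof of Theorem \ref{exact}(i), with probability tending to one the estimator is given by (\ref{est}), $\chi_H=1$, and $\|\widetilde Mv_j\|\ge\|\mu_j\|/2-C\sqrt q>0$ for all $j\in I_1$. Every marked predictor is then deleted, and there are $(k+o_P(1))q$ of them. \qed

\end{document}
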